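# An FPTAS for Knapsack Problems with Arbitrary Pairwise Constraints on Long-Hole-Free and Related Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the 0-1 knapsack problem in which pairs of items may be linked by conflict, forcing and precedence constraints, in any combination. The linked pairs form the constraint graph. Pferschy and Schauer (2017) gave an FPTAS for weakly chordal constraint graphs, provided that all constraints are conflicts or all are forcing constraints.

We extend this theorem in two directions at once. First, the three constraint types may be mixed freely. Second, antiholes need not be excluded: there is an FPTAS whenever the constraint graph has no induced cycle on five or more vertices. More generally, for fixed $t$ and $k$ we obtain an FPTAS on all graphs that have no induced cycle longer than $t$ and no $k$-creature with an independent side. This covers $P_5$-free graphs and graphs of bounded asteroidal number. These classes contain graphs with exponentially many potential maximal cliques, so a different dynamic program is required. Mixed constraints are handled by a transformation to conflict constraints which stays inside each of the graph classes given by $t$ and $k$.

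*Keywords:* knapsack problem, conflict graph, precedence constraint, long-hole-free graph, minimal separator

## 1. Introduction

An instance of the 0-1 knapsack problem consists of a capacity $c$ and $n$ items with nonnegative integer profits $p_j$ and weights $w_j$. Often the decisions on two items depend on each other. Every such dependence is a combination of the following restrictions, each of which rules out one of the four possible choices:

- A *conflict constraint* forbids packing both items.
- A *forcing constraint* forbids omitting both items.
- A *precedence constraint* forbids packing the first item without the second.

For sets $E_c$, $E_f$, $E_p$ of pairs of distinct items, which may overlap, we get the *knapsack problem with mixed constraint graph*:

$$
\begin{aligned}
(KMG)\qquad \max\ & \sum_{j=1}^n p_jx_j\\
\text{s.t. } & \sum_{j=1}^n w_jx_j\le c\\
& x_i+x_j\le 1 && \forall\,(i,j)\in E_c\\
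& x_i+x_j\ge 1 && \forall\,(i,j)\in E_f\\
& x_i\le x_j && \forall\,(i,j)\in E_p\\
& x_j\in\{0,1\} && j=1,\dots,n.
\end{aligned}
$$

In the *constraint graph* $G$, two items are adjacent if and only if they share at least one pairwise constraint. With conflicts only, this is the knapsack problem with conflict graph (KCG). With forcing constraints only, it is the knapsack problem with forcing graph (KFG).

KCG adds a budget to the maximum weight independent set problem (MWIS), and the budget can change the complexity. MWIS is polynomial on bipartite graphs, whereas KCG is strongly $\mathcal{NP}$-hard there [17]. Doron-Arad and Shachnai [10] showed that under the Small Set Expansion Hypothesis it even has no $(2-\varepsilon)$-approximation on bipartite graphs.

On the positive side, Pferschy and Schauer gave FPTASs for KCG on chordal graphs and graphs of bounded treewidth [17]. In [18] they obtained FPTASs for KCG and KFG on weakly chordal graphs, by dynamic programming over a polynomial list of potential maximal cliques. They also treated $P_5$-free graphs and three subclasses of the long-hole-free graphs. Gurski and Rehs [14] dealt with bounded clique-width. Chiarelli et al. [7, 8] gave pseudopolynomial algorithms for a related allocation problem on cocomparability graphs, convex bipartite graphs and graphs of bounded tree-independence number. For precedence constraints alone, Kolliopoulos and Steiner [15] found an FPTAS on two-dimensional orders.

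Without a budget, more is known. MWIS is polynomial on graphs without asteroidal triples [6] and on $P_6$-free graphs [13]. It is quasi-polynomial when induced cycles have bounded length [12]. Closest to our methods is the polynomial algorithm of Abrishami et al. [2] for long-hole-free graphs. It replaces potential maximal cliques by suitable supersets, called containers. The subproblems defined by different containers may overlap, whereas dividing a budget calls for subproblems that partition the solution.

Our results concern the classes $\mathcal G(t,k)$ defined in Section 1.1. The smallest one, $\mathcal G(4,2)$, consists exactly of the graphs with no induced cycle on five or more vertices. It properly contains the weakly chordal graphs.

**Theorem 1.** *Fix $t\ge4$ and $k\ge2$, and put $e=2(t-3)(k^2-1)+2k+9$. On constraint graphs from $\mathcal G(t,k)$, KMG can be solved in $O(n^eP^2)$ time, where $P=1+\sum_jp_j$. It also has an FPTAS running in $O(n^{e+5}/\varepsilon^2)$ time. Both algorithms respect all constraints and detect infeasible instances.*

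The paper proceeds as follows:

1. Section 2 treats conflict constraints. We describe all independent sets by a polynomial system of subproblems, in which the parts of each subproblem are disjoint and mutually nonadjacent. For long-hole-free graphs the running time is $O(n^{19}P^2)$. The bound stated in [18] for weakly chordal graphs with $m$ edges is $O(n^{22}m^4P^2)$.
2. Section 3 reduces mixed constraints to conflict constraints. Its main point is that the resulting conflict graph lies in the same class $\mathcal G(t,k)$ as the constraint graph.
3. Section 4 applies Theorem 1 to the graph classes in Table 1.

| graph class | $(t,k)$ | earlier results | KMG |
|---|---|---|---|
| weakly chordal | $(4,2)$ | FPTAS for KCG and KFG [18] | FPTAS |
| long-hole-free | $(4,2)$ | MWIS polynomial [2] | FPTAS |
| $P_5$-free | $(5,2)$ | FPTAS for KCG [18] | FPTAS |
| no asteroidal triple | $(5,3)$ | MWIS polynomial [6] | FPTAS |

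Table 1: Special cases of Theorem 1.

### 1.1. Basic Definitions

We identify components with their vertex sets. Connected sets are nonempty. Running times count arithmetic operations on numbers of polynomial length.

**Definition.** *Neighborhood*

For a vertex set $A$, the set $N(A)$ consists of the vertices outside $A$ that have a neighbor in $A$, and $N[A]=A\cup N(A)$. Two sets are *anticomplete* if they are disjoint and no edge joins them.

**Definition.** *Hole*

A *hole* is an induced cycle on at least four vertices. It is *long* if it has at least five. (In [18] only long holes are called holes.) A graph is *weakly chordal* if neither it nor its complement has a long hole.

**Definition.** *Stable creature*

A *$k$-creature* (Abrishami et al. [1]) consists of pairwise disjoint sets $A$, $B$, $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$ such that:

1. $A$ and $B$ are connected, $A$ is anticomplete to $Y\cup B$, and $B$ is anticomplete to $X$;
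2. $X\subseteq N(A)$ and $Y\subseteq N(B)$;
3. $x_h$ is adjacent to $y_j$ if and only if $h=j$.

We call the creature *stable* if $X$ is independent. Edges inside $Y$ are unrestricted.

**Definition.** *The class $\mathcal G(t,k)$*

For $t\ge4$ and $k\ge2$, the class $\mathcal G(t,k)$ consists of the graphs that have no hole on more than $t$ vertices and no stable $k$-creature.

**Definition.** *Block (cf. Bouchitté and Todinca [4])*

A *block* is a component $D$ of $G-N[R]$, where $R$ is connected or empty. We call $R$ a *witness* of $D$.

A witness satisfies $N(D)\subseteq N(R)$. To test whether a connected set $D$ with $N(D)\neq\emptyset$ is a block, and to find a witness, it suffices to inspect the components of $G-N[D]$. This takes $O(n^2)$ time.

**Definition.** *Split*

A *split* $(J;D_1,\dots,D_q)$ of a block $D$ consists of pairwise anticomplete subsets of $D$, where $|J|\le1$ and the *parts* $D_1,\dots,D_q$ are blocks. It is *proper* if no part equals $D$. It *covers* an independent set $I\subseteq D$ if
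$$J\subseteq I\subseteq J\cup D_1\cup\dots\cup D_q.$$
When only the parts of a split are specified, we mean $J=\emptyset$.

## 2. Conflict Graphs in $\mathcal G(t,k)$

Throughout this section $t$ and $k$ are fixed and $G=(V,E)$ belongs to $\mathcal G(t,k)$.

We cannot afford to list all blocks. Two cliques of size $q$ joined by a perfect matching form a long-hole-free graph with $2^q-2$ minimal separators. We therefore alternate between two steps. The first splits a block into smaller ones (Section 2.2). The second replaces an arbitrary block by blocks from one fixed family of polynomial size (Section 2.3).

### 2.1. Two tools

The first tool extracts a creature from a minimal dominating set. This type of argument appears in Gajarský et al. [11, Claims 1–3], and a related statement is [2, Lemma 3.6].

**Lemma 2.** *Let $A$ be connected, let $X\subseteq N(A)$ be independent, and let $B$ be a component of $G-N[A\cup X]$. Then $N(B)\subseteq N(A)\cup N(X')$ for some $X'\subseteq X$ with $|X'|<k$. In particular, $B$ is a component of $G-N[A\cup X']$.*

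**Proof.** Every vertex of $N(B)\setminus N(A)$ has a neighbor in $X$. Let $X'\subseteq X$ be minimal with this property. Each $x\in X'$ is then the only neighbor in $X'$ of some $y_x\in N(B)\setminus N(A)$. The sets $A$, $B$, $X'$ and $\{y_x\mid x\in X'\}$ form a stable $|X'|$-creature, so $|X'|<k$. □

The second tool turns arbitrary connected sets into blocks without creating overlaps. Let $r$ be a vertex and $C$ a connected set with $r\notin N[C]$. Let $O_r(C)$ be the component of $G-N[C]$ containing $r$. The *closure* $\mathrm{cl}_r(C)$ is the component of $G-N[O_r(C)]$ containing $C$. It is a block with witness $O_r(C)$.

**Lemma 3.** *Let $D$ be a block with a witness $R$, let $r\in R$, and let $C,C'\subseteq D$ be connected.*

*(i) $\mathrm{cl}_r(C)\subseteq D$.*

*(ii) If some vertex of $N(D)$ has no neighbor in $C$, then $\mathrm{cl}_r(C)\ne D$.*

*(iii) If $C$ and $C'$ are anticomplete, then their closures are anticomplete or one contains the other.*

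**Proof.** Write $O=O_r(C)$ and $O'=O_r(C')$.

(i) We have $R\subseteq O$, and hence $N(D)\subseteq N[O]$. The connected set $\mathrm{cl}_r(C)$ meets $D$ and avoids $N(D)$, so it lies in $D$.

(ii) Such a vertex $s$ has a neighbor in $R$ and lies outside $N[C]$. Thus $s\in O$. It has a neighbor in $D$ but none in $\mathrm{cl}_r(C)$.

(iii) Suppose that $C'\not\subseteq O$. Then $C'$ lies in another component of $G-N[C]$ and is anticomplete to $O$. This gives $O\subseteq O'$. Therefore $\mathrm{cl}_r(C')$ lies in a single component of $G-N[O]$, which either equals $\mathrm{cl}_r(C)$ or is anticomplete to it. The case $C\not\subseteq O'$ is symmetric.

There remains the case $C'\subseteq O$ and $C\subseteq O'$. The set $\mathrm{cl}_r(C)$ is connected, contains $C$, and avoids $N[C']\subseteq N[O]$. Hence it lies in $O'$, which is anticomplete to $\mathrm{cl}_r(C')$. □

For $U\subseteq D$, take the closures of the components of $G[U]$ and keep the inclusion-maximal ones. We call this family the *$r$-hull* of $U$. By Lemma 3 it is a split of $D$ that covers every independent subset of $U$. It can be computed in $O(n^3)$ time.

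### 2.2. Splitting a block

**Lemma 4.** *For every block $D$ one can compute, in $O(n^{2k+5})$ time, a list of $O(n^{2k+2})$ proper splits such that every independent set $I\subseteq D$ is covered by one of them.*

**Proof.** Put $S=N(D)$. Call a connected set $F\subseteq D$ *full* if $S\subseteq N(F)$. For a full set $F$, the components of $G[D]-N[F]$ are components of $G-N[F]$. Hence they are blocks, and they differ from $D$.

If $S\ne\emptyset$, fix a witness $R$ and a vertex $r\in R$. Let $\mathcal Q$ be the family of all components of the graphs $G[D]-N[\{s\}\cup X]$, where $s\in S$, $X\subseteq D$ and $|X|<k$. Then $|\mathcal Q|=O(n^{k+1})$. For $W\subseteq D$ define
$$\Phi(W)=\{z\in D\mid\text{the component of }G[W\cup\{z\}]\text{ containing }z\text{ is not full}\}.$$

We generate the following candidates and keep those that are proper splits of $D$. If $S=\emptyset$, only (a) is used.

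(a) The empty split, and for each $i\in D$ the split with $J=\{i\}$ whose parts are the components of $G[D]-N[i]$.

(b) For $Q,Q'\in\mathcal Q$: the $r$-hull of $Q\cup(Q'\setminus N[Q])$, together with the components of $G[D]-N[Q\cup Q']$.

(c) For $Z\subseteq D$ with $|Z|\le k$ and each component $K$ of $G-N[Z]$: the set $K$, together with the components of $G[D]-N[K]$.

(d) The $r$-hull of $\Phi(W)$, where $W=\emptyset$ or
$$W=Z\cup\Big(D\setminus\big(N(Z)\cup(N(y)\cap N(y'))\big)\Big)\tag{1}$$
for some $y,y'\in V$ and $Z\subseteq D$ with $|Z|\le2k-1$.

There are $O(n^{2k+2})$ candidates, and each is built and tested in $O(n^3)$ time.

Now fix an independent set $I\subseteq D$. If $I=\emptyset$, or if $\{i\}$ is full for some $i\in I$, then (a) covers $I$. Assume that neither holds. In particular $S\neq\emptyset$.

Call a set $F\subseteq D$ *closed* if $N(F)\cap I=\emptyset$. Unions of closed sets are closed. The smallest closed set containing $z\in D$ is the connected set
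$$F_z=\{z\}\cup(N(z)\cap I).$$
Let $\Omega=\{z\in D\mid F_z\text{ is full}\}$ and $U=D\setminus\Omega$. By our assumption, $I\subseteq U$.

*Case 1: Some component $C$ of $G[U]$ is full.*

For $s\in S$ let $X_s=I\cap N(s)$. Call the components of $G[D]-N[\{s\}\cup X_s]$, over all $s\in S$, the *far sets*. Such a component is closed and not full. It is a block with witness $R\cup\{s\}\cup X_s$. By Lemma 2 with $A=R\cup\{s\}$, it belongs to $\mathcal Q$.

Conversely, a closed connected set that is not full is anticomplete to some $s\in S$. Being closed, it is also anticomplete to $X_s$, so it lies in a far set. It follows that $U$ is the union of the far sets.

Let $Q$ be an inclusion-maximal far set inside $C$. Since $C$ is full, $Q\ne C$. Choose $z\in C\setminus Q$ adjacent to $Q$, and a far set $Q'$ containing $z$. The set $F=Q\cup Q'$ is closed and connected, so it is full by the maximality of $Q$.

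Each component of $G[Q\cup(Q'\setminus N[Q])]$ lies in $Q$ or in $Q'$. By Lemma 3(i), applied to these two blocks, so does its closure. Thus the hull in (b) consists of blocks that lie in $F$ and differ from $D$, and candidate (b) is a proper split. It covers $I$ because $Q$ and $F$ are closed.

*Case 2: Two distinct nonadjacent vertices $y,y'\in\Omega$ have no common neighbor in $I$.*

Then $F_y$ and $F_{y'}$ are anticomplete. Let $K$ be the component of $G-N[F_y]$ containing $F_{y'}$. Since $F_y$ is full, $K$ is a block properly contained in $D$. It is full because it contains $F_{y'}$. It is closed because $N(K)\subseteq N(F_y)$. By Lemma 2 with $A=\{y\}$, it is one of the sets considered in (c). The corresponding split is proper and covers $I$.

*Case 3: Neither Case 1 nor Case 2 applies.*

No component of $G[U]$ is full. By Lemma 3(ii), the $r$-hull of $U$ is a proper split, and it covers $I$. We show that it occurs in (d). The argument is modelled on the active separators of Bouchitté and Todinca [5].

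Consider all pairs of distinct nonadjacent vertices $y\in\Omega$ and $y'\in\Omega\cup S$. Each pair has a common neighbor in $I$. For $y'\in S$ this holds because $F_y$ is full, and for $y'\in\Omega$ because Case 2 fails. Let $I_0\subseteq I$ be a minimal set containing a common neighbor of every such pair. We claim that
$$I_0\subseteq W\subseteq U\quad\Longrightarrow\quad\Phi(W)=U.\tag{2}$$
For $z\in U$, the component of $z$ in $G[W\cup\{z\}]$ lies in a component of $G[U]$ and is not full. For $z\in\Omega$, it contains $\{z\}\cup(N(z)\cap I_0)$, which is full. This proves (2).

If $I_0=\emptyset$, take $W=\emptyset$. Otherwise choose $i\in I_0$. By minimality, one of the above pairs $y,y'$ has $i$ as its only common neighbor in $I_0$. Put
$$X=(I_0\setminus\{i\})\cap N(y),\qquad X'=(I_0\setminus\{i\})\cap N(y').$$
The connected sets $\{y\}\cup X$ and $\{y'\}\cup X'$ are anticomplete. Every vertex of $T=\Omega\setminus N(i)$ lies outside both sets and has a neighbor in each.

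Let $B$ be the component of $G-N[\{y\}\cup X]$ containing $\{y'\}\cup X'$. Then $T\subseteq N(B)$. Lemma 2 gives $Z_1\subseteq X$ with $|Z_1|<k$ and $T\subseteq N(y)\cup N(Z_1)$. Symmetrically, there is $Z_2\subseteq X'$ with $|Z_2|<k$ and $T\subseteq N(y')\cup N(Z_2)$. For $Z=\{i\}\cup Z_1\cup Z_2$ we obtain
$$\Omega\subseteq N(Z)\cup(N(y)\cap N(y')).$$
Hence the set $W$ in (1) is contained in $U$. It also contains $I_0$: no vertex of $I_0$ lies in $N(Z)$, and the only one in $N(y)\cap N(y')$ is $i\in Z$. Now (2) applies. □

### 2.3. A polynomial family of blocks

Repeated use of Lemma 4 could produce exponentially many blocks. To prevent this, we enclose the neighborhood of a block in a set that has a short description and avoids the solution. This is the container idea of [2]. Lemma 3 then turns the remaining pieces into a split. Put
$$b=(t-3)(k^2-1)+1.$$

**Lemma 5.** *One can compute, in $O(n^{b+3})$ time, a family $\mathcal B$ of $O(n^{b+1})$ blocks which includes the components of $G$ and has the following property. For every block $D$ one can compute, in $O(n^{b+3})$ time, a list of $O(n^b)$ splits with all parts in $\mathcal B$ such that every independent set $I\subseteq D$ is covered by one of them.*

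**Proof.** For vertices $u,m,v$ and a set $X$ with $|X|<k$, let $B$ be the component of $G-N[\{v\}\cup X]$ containing $u$. Take $B=\emptyset$ if there is none. We call
$$N(m)\cup\big(N(v)\cap N(B)\big)\tag{3}$$
a *$u$-piece*. Let $\mathcal Z$ consist of the pairs $(u,Z)$ in which $Z$ is the union of $N(u)$ and at most $(t-3)(k-1)$ $u$-pieces. For each $u$ there are $O(n^{k+1})$ pieces, so $|\mathcal Z|=O(n^b)$.

The family $\mathcal B$ consists of the components of $G$ and all closures $\mathrm{cl}_u(C)$, where $(u,Z)\in\mathcal Z$ and $C$ is a component of $G-Z$ with $u\notin N[C]$.

Let $D$ be a block and $S=N(D)$. If $S=\emptyset$, then $D\in\mathcal B$, and the split with the single part $D$ suffices. Otherwise fix a witness $R$. List the $u$-hull of $D\setminus Z$ for every $(u,Z)\in\mathcal Z$ with $u\in R$ and $S\subseteq Z$. For such a pair the components of $G[D\setminus Z]$ are components of $G-Z$, so all parts belong to $\mathcal B$.

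It remains to find, for a given independent set $I\subseteq D$, such a pair with $Z\cap I=\emptyset$.

*A dominating set of small diameter.* Let $M\subseteq R$ be a minimal connected set with $S\subseteq N(M)$. We claim that $G[M]$ has diameter at most $t-3$ (cf. [2, Lemma 3.2]). Suppose that $a,a'$ attain the diameter $d\ge1$. Neither is a cut vertex of $G[M]$. By minimality there are $s,s'\in S$ whose only neighbors in $M$ are $a$ and $a'$, respectively. Combine a shortest $a$–$a'$ path in $G[M]$ with a shortest $s$–$s'$ path whose interior, possibly empty, lies in $D$. This gives a hole on at least $d+3$ vertices, which proves the claim.

Fix $u\in M$. For $0\le j\le t-3$, let $M_j$ be the set of vertices at distance $j$ from $u$ in $G[M]$, and let $M_{<j}=M_0\cup\dots\cup M_{j-1}$. Let $S_j$ consist of the vertices of $S$ that have a neighbor in $M_j$ but none in $M_{<j}$. The set $N(u)$ contains $S_0$ and avoids $I$. We cover each $S_j$ with $j\ge1$ by at most $k-1$ pieces that avoid $I$.

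*Covering one level.* Start with $T_1=S_j$ and $L_1'=M_j$. For $h=1,2,\dots$, as long as $T_h\neq\emptyset$, do the following:

- Choose a minimal set $L_h\subseteq L_h'$ with $T_h\subseteq N(L_h)$.
- Choose $m_h\in L_h$, and a vertex $v_h\in T_h$ whose only neighbor in $L_h$ is $m_h$.
- Put $T_{h+1}=T_h\setminus(N(m_h)\cup N(v_h))$ and $L'_{h+1}=L_h\setminus\{m_h\}$.

The inclusion $T_h\subseteq N(L_h')$ is maintained, so these choices are possible. For $h<h'$, the vertex $v_{h'}$ is adjacent to neither $v_h$ nor $m_h$, and $m_{h'}$ is not adjacent to $v_h$. Thus $D$, $M_{<j}$, $\{v_h\}_h$ and $\{m_h\}_h$, in the roles of $A,B,X,Y$, form a stable creature. Hence there are at most $k-1$ rounds.

Consider round $h$. Let $X_h=I\cap N(v_h)$, and let $B_h$ be the component of $G-N[\{v_h\}\cup X_h]$ containing $u$. The set $M_{<j}\cup(L_h\setminus\{m_h\})$ is connected and anticomplete to $\{v_h\}\cup X_h$, so it lies in $B_h$. Every vertex of $T_h\setminus N(m_h)$ therefore has a neighbor in $B_h$. This gives
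$$T_h\setminus T_{h+1}\subseteq N(m_h)\cup\big(N(v_h)\cap N(B_h)\big).$$
By Lemma 2 with $A=\{v_h\}$, the right-hand side is a $u$-piece. It avoids $I$, since $m_h$ has no neighbor in $D$ and $X_h$ is anticomplete to $B_h$.

The union $Z$ of $N(u)$ and all these pieces contains $S$ and avoids $I$. □

### 2.4. The dynamic program

Give each vertex a nonnegative integer profit and an arbitrary integer weight. Negative weights will be needed in Section 3. Let $P$ be one more than the total profit. For $D\subseteq V$ and $0\le\pi<P$, let $f(D,\pi)$ be the minimum weight of an independent subset of $D$ with profit exactly $\pi$. Put $f(D,\pi)=\infty$ if there is no such set.

**Theorem 6.** *For $G\in\mathcal G(t,k)$, all values $f(V,\pi)$, together with sets attaining them, can be computed in $O(n^eP^2)$ time.*

**Proof.** Suppose that a list of splits of a block $D$ covers every independent subset of $D$. Then
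$$f(D,\pi)=\min_{(J;D_1,\dots,D_q)}\ \ \min_{\pi_1+\dots+\pi_q=\pi-p(J)}\Big\{w(J)+\sum_{h=1}^q f(D_h,\pi_h)\Big\},\tag{4}$$
where the first minimum runs over the list. Indeed, $J$ and any independent subsets of the parts combine to an independent subset of $D$. Conversely, every independent subset of $D$ arises in this way. For one split, the inner minimum is evaluated for all $\pi$ in $O(nP^2)$ time by adding one part at a time.

Process the blocks $D\in\mathcal B$ by increasing size. For $D$, use (4) with the list from Lemma 4. For each part $K$ occurring in that list, first compute $f(K,\cdot)$ by (4) with the list from Lemma 5. This needs only members of $\mathcal B$ contained in $K\subsetneq D$, and these have been processed already. At the end, combine the tables of the components of $G$. Optimal sets are recovered by storing the minimizers.

The total number of splits evaluated is
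$$O(n^{b+1}\cdot n^{2k+2}\cdot n\cdot n^b)=O(n^{2b+2k+4}).$$
Each costs $O(n^3+nP^2)$ time, and $2b+2k+7=e$. □

## 3. The Knapsack Problem with Mixed Constraints

A pairwise constraint is a conflict between two literals. It is therefore natural to create one vertex for each variable and one for its negation. Translating only the given constraints, however, destroys the graph structure. Take any graph $G_0$, put conflicts on its edges and forcing constraints on its non-edges. The constraint graph is complete, but the positive literals induce $G_0$.

We show that the structure is restored once constant and duplicate variables are removed and all implied conflicts are added. Closing a 2-CNF formula under implication is a known device; Misra et al. [16] use it in a reduction to vertex cover. What we need is its effect on holes and creatures.

### 3.1. Transforming KMG into a problem with conflict graph

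Call a 0-1 vector *admissible* if it satisfies the pairwise constraints, regardless of the capacity. We also allow constraints that fix single variables. These do not affect the constraint graph.

We regard a literal $\ell$ as the set of admissible vectors on which it is true. Its negation $\bar\ell$ is the complementary set, and $v(\ell)$ denotes its variable, which is a vertex of $G$. Two literals *meet* if these sets intersect. This can be tested by a 2-SAT algorithm [3].

A variable *separates* $\ell$ and $\ell'$ if one of its literals contains $\ell$ and the other contains $\ell'$. As for half-spaces of median graphs, we say that two variables *cross* if each literal of the first meets each literal of the second. Every edge of $G$ excludes some pair of values, so
$$\text{crossing variables are distinct and nonadjacent in }G.\tag{5}$$

If there is no admissible vector, we stop. Otherwise we delete every variable that is constant on the admissible vectors, together with its constraints. Each deleted constraint is satisfied by the value of a constant variable, so nothing is lost. Now every literal is nonempty.

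**Lemma 7.** *If $\ell$ and $\ell'$ are disjoint, then $G$ has an induced path from $v(\ell)$ to $v(\ell')$ all of whose vertices separate $\ell$ and $\ell'$.*

**Proof.** Read each constraint as an implication between literals, together with its contrapositive. Let $L$ be the set of literals reachable from $\ell$ or $\ell'$ by chains of implications.

Suppose that $L$ contains no complementary pair. Take an admissible vector and change it so that all literals of $L$ are true. If this makes a literal of a constraint false, then the other literal of that constraint is in $L$. So the new vector is admissible. It lies in $\ell\cap\ell'$, a contradiction.

The literals reachable from $\ell$ all contain the nonempty set $\ell$, so no two of them are complementary. The same holds for $\ell'$. Hence some $m$ is reachable from $\ell$ while $\bar m$ is reachable from $\ell'$. Contraposition yields a chain from $\ell$ to $\bar\ell'$. Its variables form a walk in $G$, and they all separate $\ell$ and $\ell'$. A shortest path within their vertex set is as required. □

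Suppose that literals $\ell$ and $m$ of two different variables are equal as sets. Lemma 7, applied to $\ell$ and $\bar m$, gives two adjacent variables that both have a literal equal to $\ell$. Eliminate one of them by substitution. Since no variable is constant, the constraints between the two become trivial and can be dropped. In $G$ this contracts an edge. We repeat this step until all literals are distinct sets, and call the resulting instance *reduced*.

**Lemma 8.** *The class $\mathcal G(t,k)$ is closed under vertex deletion and edge contraction.*

**Proof.** Deletion is clear. Let $z$ arise from contracting $z_1z_2$. A hole in the contracted graph yields a hole of at least the same length in the original graph.

Consider a stable creature containing $z$. If $z\in A\cup B$, replace it by $z_1$ and $z_2$. Let $z=x_h$. If one of $z_1,z_2$ has neighbors in both $A$ and $\{y_h\}$, use that vertex as $x_h$. Otherwise one of them is adjacent to $y_h$, and the other has a neighbor in $A$ but is not adjacent to $y_h$. Use the first as $x_h$ and add the second to $A$. The case $z=y_h$ is handled in the same way with $B$ and $x_h$. In all cases the original graph has a stable creature of the same order. □

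For a reduced instance, the *literal graph* $H$ has the literals as vertices. Two literals are adjacent if they are disjoint.

### 3.2. Holes and creatures of the literal graph

In the next two lemmas $G$ is the constraint graph of a reduced instance. Both proofs choose the literals as large as possible and then replace edges of $H$ by the paths of Lemma 7.

**Lemma 9.** *If $H$ has a hole on $q\ge5$ vertices, then $G$ has a hole on at least $q$ vertices.*

**Proof.** Choose a hole $\ell_1,\dots,\ell_q$ of $H$ with $\sum_j|\ell_j|$ maximum. Indices are taken modulo $q$. Then
$$\text{no literal }m\supsetneq\ell_j\text{ is disjoint from both }\ell_{j-1}\text{ and }\ell_{j+1}.\tag{6}$$
Indeed, such a literal would not lie on the hole, since $q\ge5$, and it could replace $\ell_j$.

Put $v_j=v(\ell_j)$. We have $v_j\neq v_{j+1}$. Otherwise $\ell_{j-1}\subseteq\bar\ell_j=\ell_{j+1}$, and $\ell_{j-1}$ would be disjoint from $\ell_{j+2}$. Let $\Pi_j$ be the path given by Lemma 7 for $\ell_j$ and $\ell_{j+1}$. We check that three kinds of pairs cross.

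*Two vertices $v_i,v_j$ with $i\notin\{j-1,j,j+1\}$.* The literals $\ell_i$ and $\ell_j$ meet. Their negations meet because $\ell_{i+1}$ and $\ell_{j+1}$ do. As $q\ge5$, the literal $\ell_j$ meets $\ell_{i-1}$ or $\ell_{i+1}$, and hence $\bar\ell_i$. Symmetrically, $\ell_i$ meets $\bar\ell_j$.

*An inner vertex $z$ of $\Pi_j$ and a vertex of $\Pi_i$, where $\{i,i+1\}\cap\{j,j+1\}=\emptyset$.* The variable $z$ has a literal $m$ with $m\supsetneq\ell_j$ and $\bar m\supsetneq\ell_{j+1}$. By (6), $m$ meets every literal of the hole except $\ell_{j+1}$, and $\bar m$ meets every one except $\ell_j$. In particular both meet $\ell_i$ and $\ell_{i+1}$. So $z$ crosses every vertex of $\Pi_i$. This includes all vertices $v_h$ with $h\notin\{j,j+1\}$.

*Inner vertices $z$ of $\Pi_j$ and $z'$ of $\Pi_{j+1}$.* Choose $m$ for $z$ and $m'$ for $z'$ as in the previous case. Both $m$ and $\bar m$ meet $\ell_{j+2}\subseteq\bar m'$. Moreover, $m'$ meets $\ell_j\subseteq m$ and $\ell_{j+1}\subseteq\bar m$.

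By (5), the induced paths $\Pi_1,\dots,\Pi_q$ together form a hole of $G$ on at least $q$ vertices. □

**Lemma 10.** *If $H$ has a stable $k$-creature with $k\ge2$, then so does $G$.*

**Proof.** Choose a stable $k$-creature $(A,B,X,Y)$ of $H$, with $X=\{\xi_1,\dots,\xi_k\}$ and $Y=\{\eta_1,\dots,\eta_k\}$, such that $\sum_h|\xi_h|$ is maximum. Then
$$\text{no literal }m\supsetneq\xi_h\text{ is disjoint from both }\eta_h\text{ and a member of }A.\tag{7}$$
Indeed, such a literal would lie outside the creature and could replace $\xi_h$.

Choose a neighbor $\alpha_h\in A$ of $\xi_h$ and a neighbor $\beta_h\in B$ of $\eta_h$. We have $\eta_h\ne\bar\xi_h$, since otherwise $\alpha_h\subseteq\eta_h$ would be disjoint from $\beta_h$. We also have $\alpha_h\ne\bar\xi_h$. To see this, note that $\alpha_h$ has a neighbor $\zeta\neq\xi_h$ in $A\cup X$, because $k\ge2$. If $\alpha_h=\bar\xi_h$, then $\zeta\subseteq\xi_h$ would be disjoint from $\eta_h$.

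Call the edges of $H[A]$ and the edges $\xi_h\alpha_h$ *left edges*. Call the edges of $H[B]$ and the edges $\xi_h\eta_h$, $\eta_h\beta_h$ *right edges*. For each of them fix a path from Lemma 7. From the paths of $\xi_h\alpha_h$ and $\xi_h\eta_h$ drop the initial vertex $v(\xi_h)$; by the previous paragraph they remain nonempty. The vertices of the resulting paths are the *left* and *right vertices*, respectively. Define
$$
\begin{aligned}
L&=A\cup\{m\mid m\supsetneq\xi_h\text{ and }m\cap\alpha_h=\emptyset\text{ for some }h\},\\
L'&=B\cup Y\cup\{m\mid m\supsetneq\xi_h\text{ and }m\cap\eta_h=\emptyset\text{ for some }h\}.
\end{aligned}
$$
Each literal of a left vertex contains a member of $L$, and each literal of a right vertex contains a member of $L'$.

Every member of $L$ meets every member of $L'$. A member of $A$ meets all of $B\cup Y$ by the definition of a creature, and it meets the rest of $L'$ by (7). Any other member of $L$ strictly contains some $\xi_h$ and is disjoint from $\alpha_h$. It meets $\eta_h$ by (7). It meets the rest of $L'$ because $\xi_h$ does; here we use that $X$ is independent. We draw three conclusions.

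1. Left vertices cross right vertices. Each $v(\xi_h)$ has a left and a right neighbor, so by (5) it is neither left nor right.
2. The vertex $v(\xi_j)$ crosses every right vertex that comes from an edge not incident with $\eta_j$. This holds because $\bar\xi_j\supseteq\alpha_j$ meets all of $L'$, and $\xi_j$ meets all of $L'\setminus\{\eta_j\}$. In particular $v(\xi_j)$ crosses every $v(\beta_h)$, since $\beta_h$ lies on such an edge.
3. For $h\ne j$, the vertices $v(\xi_h)$ and $v(\xi_j)$ cross. This is shown by the nonempty sets $\xi_h\cap\xi_j$, $\xi_h\cap\eta_j$, $\eta_h\cap\xi_j$ and $\eta_h\cap\alpha_j$.

Let $A^*$ be the set of left vertices, which is connected, and let $x_h^*=v(\xi_h)$. The paths of $\xi_h\eta_h$ and $\eta_h\beta_h$ form a walk from a neighbor of $x_h^*$ to $v(\beta_h)$. Let $y_h^*$ be the last neighbor of $x_h^*$ on this walk. By conclusion 2, a nonempty final segment of the walk follows it. Let $B^*$ be the union of these $k$ segments and of the paths for the edges of $H[B]$. Then $B^*$ is connected and anticomplete to all $x_h^*$.

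By conclusions 1–3 and (5), the sets $A^*$, $B^*$, $\{x_h^*\}_h$ and $\{y_h^*\}_h$ form a stable $k$-creature in $G$. □

Lemmas 8–10 give the structural result of this section.

**Theorem 11.** *If the constraint graph of an instance with an admissible vector belongs to $\mathcal G(t,k)$, then so does the literal graph of its reduced instance.* □

### 3.3. The approximation scheme

**Proof of Theorem 1.** Let the reduced instance have $n'$ variables. An independent set of $H$ contains at most one literal of each variable. It has size $n'$ if and only if it is the set of true literals of an admissible vector.

Each original variable $x_j$ is either constant or equal to exactly one literal of $H$. In the latter case, add $p_j$ and $w_j$ to the profit and weight of that literal, both initially zero. The constant variables contribute fixed offsets. Finally, subtract $2\sum_j|w_j|+1$ from the weight of every literal. Now every independent set of size $n'$ is lighter than every smaller independent set.

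By Theorem 11 we may apply Theorem 6 to $H$, which has at most $2n$ vertices. For every profit value we obtain an admissible vector of minimum weight, or learn that none exists. The largest profit whose minimum weight is at most $c$ is optimal. If there is no such profit, the instance is infeasible. The running time, including the construction of $H$, is $O(n^eP^2)$.

The FPTAS follows by the usual scaling (cf. Pruhs and Woeginger [19]). Let $0<\varepsilon<1$. For each $\rho\in\{0,p_1,\dots,p_n\}$, fix $x_j=0$ for all items with $p_j>\rho$ and give them scaled profit zero. Give each other item the scaled profit $\lfloor np_j/(\varepsilon\rho)\rfloor$, or zero if $\rho=0$. Solve these instances exactly, with the original weights, and return the solution of largest true profit.

If the original instance is feasible, consider the run in which $\rho$ is the largest profit of an item in an optimal solution, with $\rho=0$ for the empty solution. That solution is feasible in this run, and rounding loses at most $\varepsilon\rho\le\varepsilon\cdot\mathrm{OPT}$. There are at most $n+1$ runs, each with total scaled profit at most $n^2/\varepsilon$. This gives the time bound $O(n^{e+5}/\varepsilon^2)$. □

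**Remark 1.** The proof allows negative weights. It therefore also gives an FPTAS for minimizing $\sum_jp_jx_j$ subject to $\sum_jw_jx_j\ge c$ and pairwise constraints with a graph in $\mathcal G(t,k)$. One negates the weights and selects the smallest feasible profit instead of the largest.

## 4. Applications

We begin with the class that contains the weakly chordal graphs. In a stable 2-creature, take a shortest $x_1$–$x_2$ path with interior in $A$, and a shortest $y_1$–$y_2$ path with interior, possibly empty, in $B$. Together with the edges $x_1y_1$ and $x_2y_2$ they form a long hole. Hence $\mathcal G(4,2)$ is exactly the class of long-hole-free graphs.

**Corollary 12.** *On long-hole-free constraint graphs, KMG can be solved in $O(n^{19}P^2)$ time and has an FPTAS.*

In Corollaries 9 and 10 of [18], a co-chair, a diamond or a paraglider is excluded in addition to long holes. Corollary 12 shows that none of these extra exclusions is needed. It also gives an FPTAS for the precedence constrained knapsack problem on every order whose comparability graph has no long hole. This includes the two-dimensional orders of [15], whose comparability graphs are permutation graphs.

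Abrishami et al. [2] work with a larger class $\mathcal C$, which contains all $P_5$-free graphs. It excludes holes on six or more vertices. It also excludes a five-vertex hole together with a vertex adjacent to exactly one, or to two consecutive, of its vertices. If the hole constructed above has five vertices, then it avoids $B$, and a neighbor of $y_1$ in $B$ is such an additional vertex. Thus $\mathcal C\subseteq\mathcal G(5,2)$.

**Corollary 13.** *KMG has an FPTAS on constraint graphs in $\mathcal C$, and in particular on $P_5$-free constraint graphs.*

An independent set $Z$ is *asteroidal* if, for each $z\in Z$, the set $Z\setminus\{z\}$ lies in one component of $G-N[z]$. The *asteroidal number* is the largest size of such a set. The side $X$ of a stable creature is asteroidal, as the paths through $Y\cup B$ show. A hole on at least $2a+2$ vertices contains an asteroidal set of size $a+1$. So for $a\ge2$, every graph of asteroidal number at most $a$ lies in $\mathcal G(2a+1,a+1)$.

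**Corollary 14.** *For every fixed $a$, KMG has an FPTAS on constraint graphs of asteroidal number at most $a$. This includes the graphs without asteroidal triples.*

**Remark 2.** The exponent in Theorem 1 cannot be bounded independently of $t$ and $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$. A graph partitioned into $q\ge2$ cliques belongs to $\mathcal G(2q,q+1)$, and deciding whether it has an independent set of size $q$ is $\mathrm W[1]$-hard [9]. An FPTAS decides this question, using unit profits, zero weights and $\varepsilon=1/(q+1)$.

**Remark 3.** Theorem 1 does not contain the results for bounded treewidth or clique-width [14, 17]. Nor does it cover every class with polynomially many potential maximal cliques. The bound on the length of holes is used only in Lemma 5. We leave open whether an FPTAS exists when either of the two conditions defining $\mathcal G(t,k)$ is dropped.
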